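# Using Graph Distances to Bound Partial Correlations in Linear Models with Feedback and Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spirtes, Richardson, Meek, Scheines and Glymour (1996) proved that a linear model with correlated errors entails $\rho_{XY.\mathbf Z}=0$ exactly when X and Y are d-separated given **Z** in an associated directed graph. We extend this to a bound that also applies when d-separation fails. Consider any recursive or non-recursive model with coefficient matrix $B$, with $I-B$ invertible, and with positive definite error covariance matrix $\Omega$. Then $|\rho_{XY.\mathbf Z}|\le 2q^m/(1+q^{2m})$. Here $m$ is a graph distance that is infinite exactly in the d-separated case, and $q<1$ is an explicit function of the condition numbers of $I-B$ and $\Omega$ alone. For every even $m$ some model attains at least half of the bound, so $q$ cannot be lowered. Under the further assumption $\|B\|\le\beta<1$, we find the exact maximum of $|\rho_{XY.\mathbf Z}|$ over all graphs and parameters, as a function of $\beta$, a bound on the condition number of $\Omega$, and the length of the shortest d-connecting walk.

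---

A linear structural equation model (SEM) **linearly entails** a zero partial correlation when the zero occurs at every value of its free parameters. Spirtes et al. (1996) characterized these zeros by d-separation, allowing both feedback and correlated errors; see also Koster (1999). Sullivant et al. (2010) and Draisma et al. (2013) extended the characterization to all vanishing minors of the covariance matrix. These criteria do not distinguish a pair of variables joined by an edge from a pair connected only by very long paths. Our main result, Theorem 2, bounds every partial correlation in terms of a graph distance, at every parameter value with $I-B$ invertible and $\Omega$ positive definite. The vanishing theorem of Spirtes et al. is the case of infinite distance. Theorem 3 shows that the rate of decay is the best possible. Theorems 4 and 5 solve the corresponding extremal problem exactly when $\|B\|<1$. None of the bounds involves the number of variables, the number of paths, or the size of the conditioning set. Standard terminology is collected in the Appendix.

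There is earlier work on the size of partial correlations. Chaudhuri and Richardson (2003) and Peña (2020) treat singly connected graphs. Anandkumar et al. (2012) bound the dependence left by a local separator in walk-summable undirected models. Sondhi and Shojaie (2019) use this idea for recursive models with uncorrelated errors, assuming $\|B\|<1$ or a summability condition, and Chen et al. (2021) develop it for ancestral graphs. The closest general result is the theorem of Demko et al. (1984) on inverses of sparse matrices, which gives the rate in Theorem 2 when $\Omega=I$. With correlated errors the inverse covariance matrix need not be sparse. Their method can still be applied to a larger indefinite system, as in Shin et al. (2022), and gives exponential decay at some rate. What Theorem 2 adds is the optimal rate, with a constant that is within a factor of two of optimal. Our proofs deduce decay from analyticity in an auxiliary parameter, a device known in statistical mechanics (Penrose and Lebowitz 1974). The work lies in constructing the right analytic families.

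Let L be a SEM with graph *G*, and let **X**, **Y**, **Z** be disjoint sets of variables, the first two non-empty. Write $\rho(\mathbf X,\mathbf Y\mid\mathbf Z)$ for the largest absolute partial correlation, given **Z**, between a non-zero linear combination of **X** and a non-zero linear combination of **Y**. For single variables this is $|\rho_{XY.\mathbf Z}|$.

Following Spirtes et al. (1996), **Transform(*G*)** is the directed graph in which each edge $i\leftrightarrow j$ of *G* gives way to $i\leftarrow T_{ij}\rightarrow j$, for a new vertex $T_{ij}$. The **family** of a vertex consists of the vertex and its parents. Restrict Transform(*G*) to the ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf Z$, join any two vertices that lie in a common family, and then delete **Z**. Call the resulting undirected graph *H*. The **moral distance** $m$ is the number of edges on a shortest path in *H* from **X** to **Y**.

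A walk in *G* is **d-connecting** given **Z** if each interior occurrence of a vertex is a collider when the vertex is in **Z**, and a non-collider otherwise. The **walk distance** $\ell$ is the number of edges on a shortest such walk from **X** to **Y**. For example, let *G* consist of $X\to A\leftrightarrow C\leftarrow Y$ and $A\to D$, with $\mathbf Z=\{C,D\}$. The path $X - T_{AC} - Y$ in *H* gives $m=2$, and the walk $X\to A\to D\leftarrow A\leftrightarrow C\leftarrow Y$ gives $\ell=5$.

Each distance is infinite if and only if **X** and **Y** are d-separated given **Z** in Transform(*G*). For $m$ this is the moralization criterion (Lauritzen et al. 1990; Spirtes 1995 for cyclic graphs). For $\ell$, see Zhao (2024, Proposition 6).

The walk distance counts the steps from a collider down to **Z** and back, and the moral distance does not. One might hope that these steps weaken the dependence in every well-conditioned model. They need not, as soon as $\|B\|$ may exceed 1.

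**Theorem 1:** For every $\beta>1$ there are $c<\infty$ and $\delta>0$ such that, for every $n\ge2$, some SEM has $\Omega=I$, $\|B\|=\beta$, $\operatorname{cond}(I-B)\le c$, $\ell=2n$ and $|\rho_{XY.\mathbf Z}|\ge\delta$.

**Proof.** Choose $g>1$ and $h>0$ with $g^2+2h^2=\beta^2$. Take a cycle $W_1\to\cdots\to W_n\to W_1$ with all coefficients $g$, add $X\to W_1\leftarrow Y$ with coefficients $h$, and let $\mathbf Z=\{W_n\}$. The rows of $B$ have disjoint supports, so $\|B\|=\beta$. The block of $I-B$ belonging to the cycle has an inverse of norm at most $1/(g-1)$. Hence $\|(I-B)^{-1}\|\le 1+(1+\sqrt2h)/(g-1)$.

A d-connecting walk from X to Y must contain a collider, which can only be $W_n$. It needs $n$ edges to reach that collider from either end, so $\ell=2n$. Solving the equations shows that $W_n$ is a non-zero multiple of $h(X+Y)+\sum_{i=1}^n g^{1-i}\varepsilon_{W_i}$. The sum has variance $v\le g^2/(g^2-1)$, and $\rho_{XY.\mathbf Z}=-h^2/(h^2+v)$. ∴

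We therefore use $m$ for arbitrary parameters and $\ell$ when $\|B\|<1$. Put

$$E_n(q)=\frac{2q^n}{1+q^{2n}},\qquad E_\infty(q)=0,\qquad a(t)=\frac{1+t}{1-t}.$$

The function $a$ maps the unit disc onto the right half-plane. A complex matrix $K$ is **accretive** if $\operatorname{Re}z^*Kz>0$ for all $z\neq0$. Principal submatrices of an accretive matrix are accretive. So is its inverse, because $z^*K^{-1}z=w^*K^*w$ for $w=K^{-1}z$.

**Lemma 1:** Let **U** contain $\mathbf X\cup\mathbf Y$ and be disjoint from **Z**. Let $\Gamma(t)=\Gamma(t)^\top$ be a matrix indexed by **U** that is holomorphic and accretive for $|t|<1$. Suppose that its $\mathbf X\times\mathbf Y$ block vanishes to order at least $n$ at $t=0$, and that $\Gamma(q)$ is a positive multiple of $\Sigma_{\mathbf{UU}.\mathbf Z}$ for some $0<q<1$. Then $\rho(\mathbf X,\mathbf Y\mid\mathbf Z)\le E_n(q)$.

**Proof.** Take real vectors $x$ and $y$, supported on **X** and **Y**, with $x^\top\Gamma(q)x=y^\top\Gamma(q)y=1$. The partial correlation of the two linear combinations is $\rho=x^\top\Gamma(q)y$. The functions $f_\pm(t)=(x\pm y)^\top\Gamma(t)(x\pm y)$ have positive real part, so their principal square roots have arguments in $(-\pi/4,\pi/4)$. Therefore

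$$g=\frac{\sqrt{f_+}-\sqrt{f_-}}{\sqrt{f_+}+\sqrt{f_-}}=\frac{4\,x^\top\Gamma y}{(\sqrt{f_+}+\sqrt{f_-})^2}$$

is holomorphic with $|g|<1$, and vanishes to order at least $n$ at 0. The Schwarz lemma gives $|g(q)|\le q^n$. At $t=q$ we have $f_\pm=2(1\pm\rho)$, so $g(q)$ is real and $\rho=2g(q)/(1+g(q)^2)$. The map $r\mapsto 2r/(1+r^2)$ is odd and increasing on $[-1,1]$, and the bound follows. ∴

For $\kappa>1$ define the affine function

$$\omega(s)=\sqrt\kappa\,\frac{1+s}2+\frac1{\sqrt\kappa}\,\frac{1-s}2 .$$

Multiplying $\Omega$ by a positive constant changes no partial correlation. So if $\operatorname{cond}(\Omega)\le\kappa$, we may assume that

$$\Omega=\omega(S),\qquad S=S^\top\text{ real},\qquad \|S\|\le1. \tag{1}$$

An off-diagonal entry $S_{ij}$ can be non-zero only if $i\leftrightarrow j$ is in *G*.

For $c,\kappa\ge1$, let $\alpha$ be the larger root of

$$\alpha+\frac c\alpha=(1+c)\sqrt\kappa,\qquad\text{and put}\qquad q=\frac{\alpha-1}{\alpha+1},\quad \varphi=\frac{c-\alpha}{c+\alpha}. \tag{2}$$

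At $\alpha=c$ the left side of the equation is $1+c$. Hence $\alpha=c$ if $\kappa=1$, and $\alpha>c$ if $\kappa>1$. Note that $a(q)=\alpha$, $a(\varphi)=c/\alpha$, and $-q\le\varphi\le0$.

**Lemma 2:** Let $\kappa>1$, and let $\alpha,q$ be as in (2). There is a function $f(t,s)$, defined for $|t|<1$ and $-1\le s\le1$ and holomorphic in $t$, such that:

(i) $\operatorname{Re}f>0$;

(ii) $f(0,s)=1$, and for $j\ge1$ the coefficient of $t^j$ in $f$ is a polynomial in $s$ of degree at most $j-1$;

(iii) $\alpha(c^2-1)+(\alpha^2-c^2)f(q,s)=c(\alpha^2-1)/\omega(s)$.

**Proof.** Define in turn

$$w=t\,\frac{\varphi t-s}{1-\varphi ts},\qquad p=a(w),\qquad r=t\,\frac{cp-1}{cp+1},\qquad f=a(r)=\frac{c\,a(t)\,p+1}{cp+a(t)}.$$

We have $|1-\varphi ts|^2-|\varphi t-s|^2=(1-s^2)(1-|\varphi t|^2)\ge0$. So $|w|\le|t|$, whence $\operatorname{Re}p>0$, $|r|\le|t|$ and $\operatorname{Re}f>0$. This proves (i).

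Near the origin $w$ and $p$ are power series in the two quantities $t$ and $ts$. Hence $f-1=2r/(1-r)$ is $t$ times such a series. This proves (ii).

At $t=q$, substituting $a(q)=\alpha$ gives

$$\alpha(c^2-1)+(\alpha^2-c^2)f=c(\alpha^2-1)\,\frac{\alpha p+c}{cp+\alpha},\qquad p=\frac{1+\varphi q^2-(1+\varphi)qs}{1-\varphi q^2+(1-\varphi)qs}.$$

Clear the denominator of $p$ in the ratio $(cp+\alpha)/(\alpha p+c)$. Since $\alpha(1+\varphi)=c(1-\varphi)$, the resulting denominator does not depend on $s$, so the ratio is affine in $s$. At $s=1$ we have $w=-q$ and $p=1/\alpha$, and by (2) the ratio is $\sqrt\kappa$. At $s=-1$ we have $p=\alpha$, and the ratio is $1/\sqrt\kappa$. So the ratio is $\omega(s)$, which proves (iii). ∴

**Theorem 2:** Let L be a recursive or non-recursive SEM with $I-B$ invertible and $\Omega$ positive definite. If $\operatorname{cond}(I-B)\le c$ and $\operatorname{cond}(\Omega)\le\kappa$, and $q$ is given by (2), then

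$$\rho(\mathbf X,\mathbf Y\mid\mathbf Z)\le\frac{2q^m}{1+q^{2m}},$$

where $m$ is the moral distance.

**Proof.** We embed the inverse of the partial covariance matrix in an accretive family $K(t)$ whose $j$th Taylor coefficient links only vertices within distance $j$ in *H*. Lemma 1 will then apply to $K(t)^{-1}$.

The hypotheses remain true if $\kappa$ is increased, and the bound is continuous in $\kappa$. So we may assume $\kappa>1$ and (1).

Let **A** be the set of ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ in *G*, let $\mathbf U=\mathbf A\setminus\mathbf Z$, and let $M=I-B$. No member of **A** has a parent outside **A**. So $M$ is block triangular, $(M^{-1})_{\mathbf{AA}}=(M_{\mathbf{AA}})^{-1}$, and the variables in **A** obey a SEM with matrices $M_{\mathbf{AA}}$ and $\Omega_{\mathbf{AA}}=\omega(S_{\mathbf{AA}})$. The singular values of $M_{\mathbf{AA}}$, and hence those of $M_{\mathbf{AU}}$, lie between the extreme singular values of $M$. Let $N$ be $M_{\mathbf{AU}}$ divided by the least singular value of $M$, and write $S$ for $S_{\mathbf{AA}}$. Then, in the positive semidefinite order,

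$$I\preceq N^\top N\preceq c^2I. \tag{3}$$

By formula (8) of the Appendix, $N^\top\omega(S)^{-1}N$ is a positive multiple of $(\Sigma_{\mathbf{UU}.\mathbf Z})^{-1}$.

Define $f(t,S)$ by applying the function of Lemma 2 to the eigenvalues of $S$, and put

$$K(t)=\frac{\alpha^2}{a(t)}\,(c^2I-N^\top N)+c^2a(t)\,(N^\top N-I)+(\alpha^2-c^2)\,N^\top f(t,S)\,N .$$

This matrix is symmetric and holomorphic for $|t|<1$. By (3), its first two terms have positive semidefinite Hermitian parts. The third is accretive, by Lemma 2(i), the injectivity of $N$, and $\alpha>c$. Hence $K(t)$ is accretive.

Substituting $t=0$ and $t=q$, and using Lemma 2(ii) and (iii), gives

$$K(0)=c^2(\alpha^2-1)I,$$

$$K(q)=N^\top\big[\alpha(c^2-1)I+(\alpha^2-c^2)f(q,S)\big]N=c(\alpha^2-1)\,N^\top\omega(S)^{-1}N .$$

It remains to locate the non-zero Taylor coefficients. By Lemma 2(ii), for $j\ge1$ the coefficient $K_j$ of $t^j$ is a linear combination of $I$ and the matrices $N^\top S^kN$ with $0\le k\le j-1$. Suppose that the $(u,v)$ entry of $N^\top S^kN$ is non-zero. Then there are $i_0,\dots,i_k\in\mathbf A$ such that $u$ is in the family of $i_0$, $v$ is in the family of $i_k$, and consecutive $i$'s are equal or joined by a double-headed edge. Discard consecutive repetitions, which can only lower $k$. In the sequence

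$$u,\;T_{i_0i_1},\;\dots,\;T_{i_{k-1}i_k},\;v$$

every member is a vertex of *H*, and consecutive members lie in the family of a vertex of **A**. So $u$ and $v$ are at distance at most $k+1$ in *H*. Thus $(K_j)_{uv}=0$ whenever the distance from $u$ to $v$ exceeds $j$.

Since $K(0)$ is scalar, the coefficient of $t^j$ in $K(t)^{-1}$ is a linear combination of products $K_{j_1}\cdots K_{j_r}$ with $j_1+\dots+j_r=j$. By the triangle inequality it has the same property. Hence the $\mathbf X\times\mathbf Y$ block of $K(t)^{-1}$ vanishes to order at least $m$. Lemma 1, with $\Gamma=K^{-1}$, gives the result. ∴

Every parameterization has finite condition numbers, so the case $m=\infty$ is Theorem 2 of Spirtes et al. (1996). For finite $m$, the partial correlation is at most $\epsilon$ once $m\ge\log(2/\epsilon)/\log(1/q)$.

The converse results use the cyclic shift $P$ on $\mathbb R^{2n}$, given by $(Px)_k=x_{k-1}$ with indices modulo $2n$. For real $|x|<1$ put

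$$R_x=\big[(I-xP)^\top(I-xP)\big]^{-1}=\frac1{1-x^2}\sum_{k\in\mathbb Z}x^{|k|}P^k .$$

Summing geometric series gives

$$(R_x)_{kk}=\frac{1+x^{2n}}{(1-x^2)(1-x^{2n})},\qquad (R_x)_{0n}=\frac{2x^n}{(1-x^2)(1-x^{2n})}. \tag{4}$$

**Theorem 3:** For all $c,\kappa\ge1$ and every even $n\ge2$, there is a SEM with $\operatorname{cond}(I-B)=c$, $\operatorname{cond}(\Omega)=\kappa$ and moral distance $n$ in which $|\rho_{XY.\mathbf Z}|\ge\frac12E_n(q)$, where $q$ is given by (2). In particular, under the hypotheses of Theorem 2, no bound of the form $C\tilde q^{\,m}$ holds with $0\le\tilde q<q$ and $C$ depending only on $c$ and $\kappa$.

**Proof.** Take variables $U_k$ and $Z_k$, with $k$ modulo $2n$. Let $X=U_0$, $Y=U_n$, and let **Z** contain all the $Z_k$. In *G*, each variable of index $k$ has as parents all the other variables of index $k$ or $k-1$. Double-headed edges join all pairs whose indices differ by at most one.

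Give $U_k$ level $k$. Give level $k$ also to each $T$ vertex whose children have indices $k,k$ or $k,k+1$. Apart from members of **Z**, the family of a variable of index $k$ contains only vertices of levels $k-1$ and $k$. So $m\ge n$, and the path $U_0\to\dots\to U_n$ shows that $m=n$.

Let $Q_\pm=(I\pm P)/2$. Listing the $U_k$ first, set

$$O=\begin{pmatrix}Q_+&Q_-\\Q_-&Q_+\end{pmatrix},\qquad M_0=\begin{pmatrix}I&0\\0&cI\end{pmatrix}O,\qquad \Omega_0=O^\top\begin{pmatrix}\kappa^{1/2}I&0\\0&\kappa^{-1/2}I\end{pmatrix}O .$$

The matrix $O$ is orthogonal, so $M_0$ and $\Omega_0$ have condition numbers $c$ and $\kappa$. The $2\times2$ block of $M_0$ on $\{U_k,Z_k\}$ has both columns equal to $\frac12(1,c)^\top$. Choose a plane rotation taking $(1,c)^\top$ to $(h,h)^\top$ with $h>0$, and let $\Theta$ apply it to every pair $\{U_k,Z_k\}$. Then $(2/h)\Theta M_0$ has unit diagonal. So

$$I-B=(2/h)\,\Theta M_0,\qquad \Omega=\Theta\Omega_0\Theta^\top$$

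is a parameterization of *G* with the required condition numbers.

By (8), the inverse of the partial covariance matrix of the $U_k$ is proportional to the $\mathbf U\times\mathbf U$ block of $M_0^\top\Omega_0^{-1}M_0$. The **U** columns of $OM_0$ consist of the blocks $Q_+^2+cQ_-^2$ and $(1+c)Q_+Q_-$. Consider an eigenvector of $P$ with eigenvalue $z=e^{i\theta}$, and write $\xi=\cos^2(\theta/2)$ and $\zeta=\sin^2(\theta/2)$. On this eigenvector the $\mathbf U\times\mathbf U$ block acts as $\kappa^{-1/2}$ times

$$(\xi-c\zeta)^2+\kappa(1+c)^2\xi\zeta=(\xi+\alpha^2\zeta)\Big(\xi+\frac{c^2}{\alpha^2}\zeta\Big),$$

where the equality follows from (2). Since $|1-xz|^2=(1-x)^2(\xi+a(x)^2\zeta)$ for real $x$, this is a constant multiple of $|1-qz|^2|1-\varphi z|^2$. The partial covariance matrix is therefore a positive multiple of $R_qR_\varphi$.

If $q=0$ there is nothing to prove. Otherwise partial fractions give

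$$(q-\varphi)(1-q\varphi)\,R_qR_\varphi=qR_q+|\varphi|R_\varphi .$$

By (4), the $(0,n)$ entry of $R_\varphi$ is non-negative, because $n$ is even. Also $|\varphi|(R_\varphi)_{kk}\le q(R_q)_{kk}$, because $|\varphi|\le q$. Hence

$$\rho_{XY.\mathbf Z}\ge\frac{q(R_q)_{0n}}{2q(R_q)_{00}}=\tfrac12E_n(q).\qquad∴$$

We now turn to the walk distance. A different analytic family is needed, one in which a collider contributes nothing unless a walk continues from it down to **Z**. The next lemma is an algebraic form of the Bayes-ball rules of Shachter (1998); compare the walk algebra of Zhao (2024). From here on, **U** is the set of all variables outside **Z**.

**Lemma 3:** Let $B_0$ be supported on the directed edges of *G*. Let $S$ be symmetric and supported on the double-headed edges and the diagonal. For complex $\sigma,\tau$ near 0, let $J(\sigma,\tau)$ be the inverse of the $\mathbf U\times\mathbf U$ block of

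$$(I-\sigma B_0)^\top(I+\tau S)^{-1}(I-\sigma B_0).$$

Then the power series of the $\mathbf X\times\mathbf Y$ block of $J$ has no term of total degree less than $\ell$.

**Proof.** Fix $x\in\mathbf X$, let $e_x$ be its coordinate vector, and let $\Pi$ be the coordinate projection onto **U**. Let $u$ be column $x$ of $J$, extended by zeros on **Z**, and put $v=(I+\tau S)^{-1}(I-\sigma B_0)u$. Then $\Pi(I-\sigma B_0^\top)v=e_x$. Define

$$f=\sigma B_0u+\tau Sv,\qquad g=e_x+\sigma\Pi B_0^\top v .$$

We have $u=v+f$, $\Pi v=g$ and $\Pi u=u$. Thus $u=g+\Pi f$ and $v=g-(I-\Pi)f$, and so

$$f=\sigma B_0(g+\Pi f)+\tau S\big(g-(I-\Pi)f\big),\qquad g=e_x+\sigma\Pi B_0^\top\big(g-(I-\Pi)f\big).$$

For small $\sigma,\tau$, iterating these equations gives convergent series for $f$ and $g$. Regard a diagonal entry $S_{ii}$ as a loop $i\leftrightarrow i$. By induction on $j$, every term of degree $j$ is a signed product of entries along a d-connecting walk of length $j$ starting at $x$. A term of $f_i$ corresponds to a walk that arrives at $i$ with an arrowhead. A term of $g_i$ corresponds to a walk that is empty, or arrives at $i\notin\mathbf Z$ with a tail. Indeed, the equations extend a walk in just three ways:

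- after a tail, or at the start, along any edge;
- after an arrowhead at a vertex outside **Z**, along an edge with a tail there;
- after an arrowhead at a vertex in **Z**, along an edge with an arrowhead there.

Loops can be deleted from a d-connecting walk. At a vertex in **Z**, the edges on both sides of a loop have arrowheads there, so a collider remains. At an interior vertex outside **Z** they have tails, so a non-collider remains. At an endpoint there is no condition to preserve. Hence for $y\in\mathbf Y$ every term of $u_y=f_y+g_y$ has degree at least $\ell$. Since $J$ is symmetric, this proves the lemma. ∴

**Lemma 4:** Let $b=e^{h+i\gamma}$ and $\lambda=|\lambda|e^{i\theta}\ne0$, with $h$ real, $|\gamma|<\pi/2$, $|\theta|<\pi/2$ and

$$|\sin\theta|\cosh h<\cos\gamma. \tag{5}$$

Let $B_0$ and $S=S^\top$ be real matrices of norm at most 1. Put

$$D=\lambda(I-B_0)+(I+B_0),\qquad W=b\,\frac{I+S}2+\frac1b\,\frac{I-S}2 .$$

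Then $D$ is invertible and $\lambda D^{-1}WD^{-\top}$ is accretive.

**Proof.** We have $D=(\lambda+1)(I-\sigma B_0)$ with $\sigma=(\lambda-1)/(\lambda+1)$. Since $|\sigma|<1$, $D$ is invertible. The matrices $D^\top$ and $D^*$ commute. Write a given $z\ne0$ as $D^\top D^*x$, and put $u=(I-B_0^\top)x$ and $v=(I+B_0^\top)x$. Then

$$\operatorname{Re}u^*v=\|x\|^2-\|B_0^\top x\|^2\ge0 .$$

Also $D^{-\top}z=\bar\lambda u+v$ and $(D^*)^{-1}z=\lambda u+v$. Therefore

$$z^*\lambda D^{-1}WD^{-\top}z=|\lambda|^2\big[\bar\lambda\,u^*Wu+u^*Wv+v^*Wu+\bar\lambda^{-1}v^*Wv\big].$$

Let $u_\pm=|\lambda|^{1/2}\big(\frac{I\pm S}2\big)^{1/2}u$ and $v_\pm=|\lambda|^{-1/2}\big(\frac{I\pm S}2\big)^{1/2}v$, and let $\mu=|\sin\theta|$. Note that $u_+^*v_++u_-^*v_-=u^*v$. The real part of the bracket equals $2\mu\operatorname{Re}u^*v$ plus

$$\sum_\pm e^{\pm h}\Big[\cos(\gamma\mp\theta)\|u_\pm\|^2+2(\cos\gamma-\mu e^{\mp h})\operatorname{Re}u_\pm^*v_\pm+\cos(\gamma\pm\theta)\|v_\pm\|^2\Big]. \tag{6}$$

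The numbers $\cos(\gamma-\theta)$ and $\cos(\gamma+\theta)$ have positive sum, and their product $\cos^2\gamma-\mu^2$ is positive by (5). So both are positive. The determinants of the two $2\times2$ forms in (6) are

$$\cos^2\gamma-\mu^2-(\cos\gamma-\mu e^{\mp h})^2=2\mu e^{\mp h}(\cos\gamma-\mu\cosh h).$$

If $\mu>0$, both forms are positive definite by (5), and (6) is positive. If $\mu=0$, then (6) is $\cos\gamma\sum_\pm e^{\pm h}\|u_\pm+v_\pm\|^2$. This is positive because $\lambda>0$ and $\lambda u+v\ne0$. ∴

**Lemma 5:** Let $0<\nu<1$. For each $a$ in the open right half-plane there is a unique $b$ in that half-plane with

$$b-1/b=\nu\,(a-1/a).$$

This $b$ is holomorphic in $a$, and $b$ and $\lambda=a/b$ satisfy the conditions of Lemma 4.

**Proof.** The map $a\mapsto a-1/a$ takes the half-plane conformally onto the complement of $\{iy:y\in\mathbb R,\ |y|\ge2\}$. Multiplication by $\nu$ carries that region into itself. This gives existence, uniqueness and holomorphy.

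Write $a=e^{k+i\eta}$ and $b=e^{h+i\gamma}$ with $|\eta|,|\gamma|<\pi/2$, so that $\theta=\eta-\gamma$. The equation reads

$$\sinh h\cos\gamma=\nu\sinh k\cos\eta,\qquad \cosh h\sin\gamma=\nu\cosh k\sin\eta. \tag{7}$$

By conjugation we may take $\eta\ge0$, and then $\gamma\ge0$. If $k=0$, then $h=0$ and $\gamma\le\eta$, and $0\le\sin\theta\le\sin\eta\cos\gamma<\cos\gamma$, as required.

If $k\ne0$, then $h$ has the sign of $k$, and dividing the equations in (7) gives $\tan\gamma=\tan\eta\,\tanh h/\tanh k$. When $|h|<|k|$ this shows that $\gamma\le\eta$. When $|h|\ge|k|$ the second equation in (7) shows the same. Hence $0\le\theta<\pi/2$, and

$$\sin\theta\cosh h=\cos\gamma\,\sin\eta\,\Big(1-\frac{\tanh h}{\tanh k}\Big)\cosh h\le\cos\gamma\,\sin\eta\;e^{-|h|}<\cos\gamma .$$

The first inequality uses $\tanh h/\tanh k\ge|\tanh h|$. ∴

**Theorem 4:** Let L be a recursive or non-recursive SEM with $\|B\|\le\beta<1$, $\Omega$ positive definite, and $\operatorname{cond}(\Omega)\le\kappa$. Define $q_0$ by

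$$\frac{1+q_0}{1-q_0}=\sqrt\kappa\;\frac{1+\beta}{1-\beta}.$$

Then

$$\rho(\mathbf X,\mathbf Y\mid\mathbf Z)\le\frac{2q_0^{\ell}}{1+q_0^{2\ell}},$$

where $\ell$ is the walk distance.

**Proof.** By continuity we may assume $\beta>0$, $\kappa>1$ and (1). Let $B_0=B/\beta$, and let

$$\nu=\frac{\sqrt\kappa-1/\sqrt\kappa}{a(q_0)-1/a(q_0)}.$$

Since $a(q_0)>\sqrt\kappa>1$, we have $0<\nu<1$. Apply Lemma 5 with $a=a(t)$ to obtain holomorphic functions $b(t)$ and $\lambda(t)$ on the unit disc. They satisfy

$$b(0)=\lambda(0)=1,\qquad b(q_0)=\sqrt\kappa,\qquad\lambda(q_0)=a(\beta).$$

Form $D(t)$ and $W(t)$ as in Lemma 4. The matrix $\Delta(t)=\lambda D^{-1}WD^{-\top}$ is symmetric, holomorphic and accretive. Hence so is

$$\Gamma(t)=\big[(\Delta(t)^{-1})_{\mathbf{UU}}\big]^{-1}.$$

At $t=q_0$ we have $W=\Omega$, and $D$ is a positive multiple of $I-B$. So $\Delta(q_0)$ is a positive multiple of $\Sigma$, and by (8), $\Gamma(q_0)$ is a positive multiple of $\Sigma_{\mathbf{UU}.\mathbf Z}$.

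Put $\sigma=(\lambda-1)/(\lambda+1)$ and $\tau=(b^2-1)/(b^2+1)$. Then $D=(\lambda+1)(I-\sigma B_0)$ and $W=\frac12(b+1/b)(I+\tau S)$. So near $t=0$,

$$\Gamma(t)=\frac{\lambda\,(b+1/b)}{2(\lambda+1)^2}\;J\big(\sigma(t),\tau(t)\big).$$

Both $\sigma$ and $\tau$ vanish at $t=0$. By Lemma 3, the $\mathbf X\times\mathbf Y$ block of $\Gamma$ vanishes there to order at least $\ell$. Lemma 1 completes the proof. ∴

**Theorem 5:** For every $n\ge1$, $0\le\beta<1$ and $\kappa\ge1$, there is a SEM with $\|B\|=\beta$, $\operatorname{cond}(\Omega)=\kappa$ and walk distance $n$ in which $\rho_{XY.\mathbf Z}=E_n(q_0)$. Thus the bound of Theorem 4 is the exact maximum.

**Proof.** Use the variables $U_k$, $Z_k$ and the choice of X, Y and **Z** from the proof of Theorem 3. Now let *G* contain all directed and double-headed edges between variables whose indices differ by exactly one modulo $2n$. Every walk from X to Y has at least $n$ edges, and $U_0\to\dots\to U_n$ is d-connecting. So $\ell=n$. Put

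$$S=\frac12\begin{pmatrix}P+P^\top&P^\top-P\\P-P^\top&-P-P^\top\end{pmatrix},\qquad B=\beta S\Pi,\qquad\Omega=\omega(S),$$

where $\Pi$ is the coordinate projection onto the $U_k$. The matrix $S$ is symmetric, has zero diagonal, is supported on the edges of *G*, and satisfies $S^2=I$. Its trace is zero, so both $1$ and $-1$ are eigenvalues. Hence $\|B\|=\beta$ and $\operatorname{cond}(\Omega)=\kappa$.

The **U** columns of $I-B$ are those of $I-\beta S$. By (8), the inverse of the partial covariance matrix is the $\mathbf U\times\mathbf U$ block of $(I-\beta S)^2\Omega^{-1}$. On the two eigenspaces of $S$ this matrix acts as $(1-\beta)^2/\sqrt\kappa$ and $(1+\beta)^2\sqrt\kappa$. The second number is $a(q_0)^2$ times the first, so the matrix is a positive multiple of

$$(I-q_0S)^2=(1+q_0^2)I-2q_0S .$$

The $\mathbf U\times\mathbf U$ block of this is $(I-q_0P)^\top(I-q_0P)$. The partial covariance matrix is therefore a positive multiple of $R_{q_0}$, and (4) gives $\rho_{XY.\mathbf Z}=E_n(q_0)$. ∴

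Theorems 3 and 5 concern the worst case over all graphs, and the graphs used to prove them have feedback. We do not claim that the bounds are attained on each particular graph, or by recursive models.

Only second moments enter the arguments, so the errors need not be normal. A change of units alters neither the graph nor any partial correlation, so Theorems 2 and 4 may be applied in whatever units give the best bound. In a recursive model, multiplying the $i$th variable of a causal order by $\delta^i$, for small $\delta>0$, makes $\|B\|<1$. Theorem 4 therefore applies to every recursive model in suitable units, with $\kappa$ computed in those units.

## Appendix

A **graph** *G* has a finite set of vertices, directed edges $j\to i$, and double-headed edges $i\leftrightarrow j$. Each edge joins distinct vertices. Directed cycles are allowed, and a pair of vertices may be joined by several kinds of edge. If $j\to i$ is an edge, $j$ is a **parent** of $i$. A vertex is an **ancestor** of itself and of every vertex that it can reach by following directed edges.

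A **walk** is a sequence of consecutive edges, each traversed in either direction, in which vertices and edges may recur. A **path** is a walk with no repeated vertex. An interior occurrence of a vertex on a walk is a **collider** if both neighboring edges have an arrowhead at it. In a directed graph, **X** and **Y** are **d-separated** given **Z** if every path between them has either a non-collider in **Z** or a collider that is an ancestor of no member of **Z**.

A **SEM** with graph *G* is a system $x=Bx+\varepsilon$, with one variable and one error for each vertex. The coefficient $B_{ij}$ is zero unless $j\to i$ is in *G*. The errors have covariance matrix $\Omega$, and for $i\neq j$ the entry $\Omega_{ij}$ is zero unless $i\leftrightarrow j$ is in *G*. We assume throughout that $I-B$ is invertible and $\Omega$ is positive definite. The SEM is **recursive** if *G* has no directed cycle. The covariance matrix of the variables is $\Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}$.

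The **partial covariance matrix** of **U** given **Z** is $\Sigma_{\mathbf{UU}.\mathbf Z}=\Sigma_{\mathbf{UU}}-\Sigma_{\mathbf{UZ}}\Sigma_{\mathbf{ZZ}}^{-1}\Sigma_{\mathbf{ZU}}$. Partial correlations are the correlations computed from it. When **U** and **Z** partition the variables of a SEM, block inversion gives

$$(\Sigma_{\mathbf{UU}.\mathbf Z})^{-1}=(\Sigma^{-1})_{\mathbf{UU}}=\big[(I-B)^\top\Omega^{-1}(I-B)\big]_{\mathbf{UU}}. \tag{8}$$

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the largest singular value for matrices. The **condition number** of an invertible matrix is $\operatorname{cond}(M)=\|M\|\,\|M^{-1}\|$. We write $M^\top$ for the transpose and $M^*$ for the conjugate transpose.

## Bibliography

(A. Anandkumar, V. Tan, F. Huang and A. Willsky) "High-Dimensional Gaussian Graphical Model Selection: Walk Summability and Local Separation Criterion", *Journal of Machine Learning Research* 13, 2012.

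(S. Chaudhuri and T. Richardson) "Using the Structure of d-Connecting Paths as a Qualitative Measure of the Strength of Dependence", in *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*, 2003.

(W. Chen, M. Drton and A. Shojaie) "Causal Structural Learning via Local Graphs", arXiv:2107.03597, 2021.

(S. Demko, W. Moss and P. Smith) "Decay Rates for Inverses of Band Matrices", *Mathematics of Computation* 43, 1984.

(J. Draisma, S. Sullivant and K. Talaska) "Positivity for Gaussian Graphical Models", *Advances in Applied Mathematics* 50, 2013.

(J. Koster) "On the Validity of the Markov Interpretation of Path Diagrams of Gaussian Structural Equations Systems with Correlated Errors", *Scandinavian Journal of Statistics* 26, 1999.

(S. Lauritzen, A. Dawid, B. Larsen and H.-G. Leimer) "Independence Properties of Directed Markov Fields", *Networks* 20, 1990.

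(J. Peña) "Factorization of the Partial Covariance in Singly-Connected Path Diagrams", arXiv:2002.05226, 2020.

(O. Penrose and J. Lebowitz) "On the Exponential Decay of Correlation Functions", *Communications in Mathematical Physics* 39, 1974.

(R. Shachter) "Bayes-Ball: The Rational Pastime", in *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, 1998.

(S. Shin, M. Anitescu and V. Zavala) "Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs", *SIAM Journal on Optimization* 32, 2022.

(A. Sondhi and A. Shojaie) "The Reduced PC-Algorithm: Improved Causal Structure Learning in Large Random Networks", *Journal of Machine Learning Research* 20, 2019.

(P. Spirtes) "Directed Cyclic Graphical Representations of Feedback Models", in *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 1995.

(P. Spirtes, T. Richardson, C. Meek, R. Scheines and C. Glymour) "Using D-separation to Calculate Zero Partial Correlations in Linear Models with Correlated Errors", Technical Report CMU-PHIL-72, Carnegie Mellon University, 1996.

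(S. Sullivant, K. Talaska and J. Draisma) "Trek Separation for Gaussian Graphical Models", *Annals of Statistics* 38, 2010.

(Q. Zhao) "A Matrix Algebra for Graphical Statistical Models", arXiv:2407.15744, 2024.
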